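# Mirror Descent Follows the Regularization Path Because Its Dual Path Is Short

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Ahn, Thrampoulidis and Azizan (2022) proved that, on linearly separable data, mirror descent with potential $\frac1p\|\cdot\|_p^p$ converges in direction to the limit of the $\ell_p$ regularization path whenever that limit exists. We give a simpler proof for the same losses, every $p>1$ and every initialization. It rests on two observations. The path of the dual iterates is at most a constant factor longer than the distance between its endpoints, and the misalignment created by a step is a vanishing fraction of that step's length. The proof uses no Bregman identity, no convergence of the loss and no bound on the margin of the limit. It needs only bounded gradients, so for the logistic loss it applies to *every* constant step size.

## 1 Introduction

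When many classifiers fit the training data, the optimization algorithm decides which one is learned. For linear models on separable data, gradient descent with the logistic loss selects the $\ell_2$ max-margin direction (Soudry et al., 2018). For a general convex decreasing loss, it selects the limiting direction of the $\ell_2$ regularization path, provided that limit exists (Ji et al., 2020). Sun et al. (2022) extended the latter result to $\ell_p$ geometry. Their algorithm, $p$-GD, is mirror descent with potential $\frac1p\|\cdot\|_p^p$.

Sun et al. give two proofs. The shorter one, in their Appendix B.6, is the simplest earlier proof we know of. It rests on the results listed in Table 1. One of these is that the limiting direction has positive margin. They state this as a consequence of separability, but it needs an argument, which for $p=2$ is Lemma 7 of Ji et al. (2020).

In this paper, we show that **a bound on the length of the dual path, together with continuity, replaces nearly all of these ingredients.**

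| Task | Sun et al. (2022), shorter proof | This paper, Section 3.1 |
|---|---|---|
| Basic tool | Five-term Bregman identity (Lemma 2) | Path-length bound (Lemma 4) |
| Iterates diverge | The identity gives $L(w_t)\to0$ (Lemmas 3, 4) | $\nabla L$ has no zero |
| Pass from the regularization path to its limit | Positive margin of the limit and an inflated comparator (Lemma 11, Corollary 12) | Triangle inequality |
| Handle discrete steps | The identity bounds increments of $\lVert w_t\rVert_p^p$ (Lemma 18), which are converted to increments of $\lVert w_t\rVert_p^{p-1}$ (Appendix B.4) | Hölder's inequality and uniform continuity |

**Table 1: The two proofs compared.** Numbers in the middle column refer to Sun et al. (2022).

**Our contributions.**

- We prove the main theorem of Sun et al. (2022) under their step-size condition, from two short lemmas (Section 3.1).
- The same proof covers every constant step size when the loss is Lipschitz.
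- As a supplement, we show for every admissible loss that all step sizes below a positive threshold give convergence, whether or not their condition holds (Section 3.2).

**Additional related work.** Comparing the norm of an iterate with its inner product against a target goes back to the perceptron analysis of Novikoff (1962), and in $p$-norms to Grove et al. (2001). Our Lemma 4 is a version of Novikoff's lower bound. Ji et al. (2020) combined this comparison with convexity and the regularization path. Sun et al. (2022) carried it to mirror descent using the identity of Azizan and Hassibi (2019). We keep this outline, and our error measure is theirs after normalization. Inequality (6) below is the "be the leader" step of online learning (Kalai and Vempala, 2005). What we add is to charge both the discretization error and the drift of the regularization path to the length of the dual path.

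Sun et al. (2023) extend the Bregman analysis to homogeneous potentials. Other later results concern exponentially tailed losses and different dynamics: mirror flow (Pesme et al., 2024), averaged iterates with adaptive steps (Wang et al., 2023), and normalized steps with momentum (Yang et al., 2026). For $p=2$ and the logistic loss, Wu et al. (2023) already treat every constant step size, with rates, under a non-degeneracy assumption on the support vectors.

## 2 Background and Problem Setting

Given examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i=1,\dots,n$, put $z_i=y_ix_i$ and
$$L(w)=\frac1n\sum_{i=1}^n\ell(\langle z_i,w\rangle).$$
As in Sun et al. (2022), the loss $\ell:\mathbb R\to\mathbb R$ is differentiable, convex and decreasing, and its infimum $0$ is not attained. Hence $\ell'$ is continuous, negative and nondecreasing, and $\ell(m)\to\infty$ as $m\to-\infty$. The data are linearly separable. We fix $1<p<\infty$, the conjugate exponent $q$, and a constant $C>\max_i\|z_i\|_q$.

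**Preliminaries on mirror descent.** Let $\psi=\frac1p\|\cdot\|_p^p$. The inverse of $\nabla\psi$ is the continuous map $J$ given by $J(\theta)_j=\operatorname{sign}(\theta_j)|\theta_j|^{q-1}$. In terms of the dual iterates $\theta_t=\nabla\psi(w_t)$, the algorithm with step size $\eta>0$ is
$$\theta_{t+1}=\theta_t+g_t,\qquad g_t=-\eta\nabla L(w_t),\qquad w_t=J(\theta_t).$$
The formula for $J$ gives $\|w_t\|_p=\|\theta_t\|_q^{q-1}$ and, when $\theta_t\ne0$,
$$v_t:=\frac{w_t}{\|w_t\|_p}=J\!\left(\frac{\theta_t}{\|\theta_t\|_q}\right).$$
We use Hölder's inequality together with its equality case: if $\|\xi\|_q=1$ and $\|v\|_p\le1$, then
$$\langle\xi,v\rangle\le1,\quad\text{with equality if and only if }v=J(\xi).\tag{1}$$

**Preliminaries on limiting directions.** Two directions are associated with the problem.

**Definition 1.** The **margin** of $w$ is $\gamma(w)=\min_i\langle z_i,w\rangle$. A **max-margin direction** $u^{\mathsf m}$ maximizes $\gamma$ over $\|w\|_p\le1$. We write $\hat\gamma=\gamma(u^{\mathsf m})>0$ and $K=C/\hat\gamma>1$.

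**Definition 2.** The **regularization path** assigns to each $B>0$ a minimizer $\bar w(B)$ of $L$ over $\|w\|_p\le B$. The **regularized direction** is $u^{\mathsf r}=\lim_{B\to\infty}\bar w(B)/B$, when this limit exists. Note that $\|u^{\mathsf r}\|_p\le1$.

Since $\ell>0$ and $|\ell'|$ is nonincreasing, every $w$ satisfies
$$\ell(\gamma(w))\le nL(w),\qquad\|\nabla L(w)\|_q\le C\,|\ell'(\gamma(w))|.\tag{2}$$

Our goal is the following result.

**Theorem 3** (Sun et al., 2022, Theorem 13). *If $u^{\mathsf r}$ exists and $\eta$ is sufficiently small, then $w_t/\|w_t\|_p\to u^{\mathsf r}$.*

In that paper, "sufficiently small" means that $h=\psi-\eta L$ is convex, either globally or, by their Remark 5, at the iterates. Their proofs use this assumption through the inequality
$$h(w_{t+1})\ge h(w_t)+\langle\nabla h(w_t),w_{t+1}-w_t\rangle\quad\text{for all }t.\tag{S}$$
Section 3.1 proves Theorem 3 under (S). Section 3.2 also proves it with "sufficiently small" read as $\eta\le\eta_0$.

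## 3 Mirror Descent Along the Dual Path

Assume from now on that $u^{\mathsf r}$ exists. We measure misalignment by
$$\Phi(\theta)=\|\theta\|_q-\langle\theta,u^{\mathsf r}\rangle,\qquad 0\le\Phi(\theta)\le2\|\theta\|_q.$$
By (1), a vector $\xi$ with $\|\xi\|_q=1$ has $\Phi(\xi)=0$ exactly when $J(\xi)=u^{\mathsf r}$. We therefore aim to show that $\Phi(\theta_t)=o(\|\theta_t\|_q)$.

### 3.1 Main theoretical results

We begin with the length of the dual path. Every step makes progress along $u^{\mathsf m}$ in proportion to its length, whatever the step size.

**Lemma 4.** *For every $\eta>0$ and all $s<T$,*
$$\sum_{t=s}^{T-1}\|g_t\|_q\le K\|\theta_T-\theta_s\|_q.\tag{3}$$
*Moreover, $\|\theta_t\|_q\to\infty$.*

*Proof.* At any $w$ we have $-\nabla L(w)=\sum_ic_iz_i$ with all $c_i>0$. Hence
$$\|\nabla L(w)\|_q<C\sum_ic_i\le K\langle-\nabla L(w),u^{\mathsf m}\rangle.$$
Thus $\nabla L$ has no zero, and $\|g_t\|_q\le K\langle g_t,u^{\mathsf m}\rangle$. Summing and applying Hölder's inequality gives (3).

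If $\sum_t\|g_t\|_q$ were finite, then $\theta_t$ and $w_t$ would converge while $g_t\to0$, producing a zero of $\nabla L$. So the series diverges, and (3) gives $\|\theta_T\|_q\to\infty$. ∎

Next we bound the growth of $\Phi$ per unit of length. It is controlled by how much the iterate turns in one step and by how far the regularization path is from its limit. Put
$$u_t=\frac{\bar w(\|w_t\|_p)}{\|w_t\|_p},\qquad\delta_t=\|v_{t+1}-v_t\|_p+\|u_t-u^{\mathsf r}\|_p.$$

**Lemma 5.** *For every $\eta>0$ and all $s<T$ such that $\theta_s,\dots,\theta_T$ are nonzero,*
$$\Phi(\theta_T)\le\Phi(\theta_s)+K\|\theta_T-\theta_s\|_q\max_{s\le t<T}\delta_t.\tag{4}$$

*Proof.* The point $\bar w=\bar w(\|w_t\|_p)$ has loss at most $L(w_t)$. Convexity gives $\langle\nabla L(w_t),\bar w-w_t\rangle\le0$, that is,
$$0\le\langle g_t,u_t-v_t\rangle.\tag{5}$$
By (1), $\|\theta_{t+1}\|_q=\langle\theta_{t+1},v_{t+1}\rangle$ and $\|\theta_t\|_q\ge\langle\theta_t,v_{t+1}\rangle$. Therefore
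$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le\langle g_t,v_{t+1}-u^{\mathsf r}\rangle.\tag{6}$$
Adding (5) and (6) yields
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le\big\langle g_t,(v_{t+1}-v_t)+(u_t-u^{\mathsf r})\big\rangle\le\delta_t\|g_t\|_q.$$
Sum over $t$ and apply (3). ∎

A bounded step taken far from the origin barely changes the direction. This is the only remaining ingredient.

**Theorem 6.** *Let $\eta>0$ and $w_0$ be arbitrary. If $u^{\mathsf r}$ exists and the gradients $\nabla L(w_t)$ are bounded, then*
$$\lim_{t\to\infty}\frac{w_t}{\|w_t\|_p}=u^{\mathsf r}.$$

*Proof.* By Lemma 4, $\|\theta_t\|_q$ and $\|w_t\|_p$ tend to infinity, so $u_t\to u^{\mathsf r}$. The triangle inequality gives
$$\left\|\frac{\theta_{t+1}}{\|\theta_{t+1}\|_q}-\frac{\theta_t}{\|\theta_t\|_q}\right\|_q\le\frac{2\|g_t\|_q}{\|\theta_t\|_q},\tag{7}$$
and the right side tends to $0$. Since $J$ is uniformly continuous on the unit sphere, $v_{t+1}-v_t\to0$. Hence $\delta_t\to0$.

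For large $s$, divide (4) by $\|\theta_T\|_q$ to obtain
$$\limsup_{T\to\infty}\Phi\!\left(\frac{\theta_T}{\|\theta_T\|_q}\right)\le K\sup_{t\ge s}\delta_t.$$
The right side tends to $0$ as $s\to\infty$. So every limit point $\xi$ of $\theta_T/\|\theta_T\|_q$ has $\Phi(\xi)=0$, that is, $J(\xi)=u^{\mathsf r}$. By compactness of the sphere and continuity of $J$, we conclude that $v_T\to u^{\mathsf r}$. ∎

Condition (S) serves only to bound the gradients.

*Proof of Theorem 3 under* (S). The update rule says that $\nabla h(w_t)=\nabla\psi(w_{t+1})$. Thus (S) and the convexity of $\psi$ give the usual descent property:
$$\eta\big(L(w_{t+1})-L(w_t)\big)\le\psi(w_{t+1})-\psi(w_t)-\langle\nabla\psi(w_{t+1}),w_{t+1}-w_t\rangle\le0.$$
By (2), $\ell(\gamma(w_t))\le nL(w_0)$, so $\gamma(w_t)$ is bounded below. By (2) again, the gradients are bounded, and Theorem 6 applies. ∎

This completes the proof of the theorem of Sun et al. The rest of the paper gives consequences and extensions.

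For the usual losses, the regularized direction is known to exist. The next result is Proposition 14 of Sun et al. (2022), which extends Proposition 10 of Ji et al. (2020). Appendix A contains a version of their argument for completeness.

**Proposition 7.** *If $\ell(m)e^{am}\to b$ as $m\to\infty$ for some $a,b>0$, then $u^{\mathsf m}$ is unique, and $u^{\mathsf r}$ exists and equals $u^{\mathsf m}$.*

A Lipschitz loss has bounded gradients everywhere, so Theorem 6 and Proposition 7 give the following.

**Corollary 8.** *If $\ell$ is Lipschitz and $u^{\mathsf r}$ exists, then $w_t/\|w_t\|_p\to u^{\mathsf r}$ for every $\eta>0$. In particular, with the logistic loss, $p$-GD converges in direction to $u^{\mathsf m}$ for every constant step size.*

**Remark 9.** Let $\|\cdot\|$ be a strictly convex norm that is differentiable away from the origin, and let $\psi=\frac1\beta\|\cdot\|^\beta$ with $\beta>1$. Then $J=(\nabla\psi)^{-1}$ is continuous and positively homogeneous of degree $1/(\beta-1)$, and (1) holds for $\|\cdot\|$ and its dual norm. Our proofs apply with these norms and with $1/(\beta-1)$ in place of $q-1$. This recovers the directional convergence theorem of Sun et al. (2023) for homogeneous potentials.

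### 3.2 Every small step size suffices

For non-Lipschitz losses, some restriction on $\eta$ is necessary. With the exponential loss, $p=2$ and a large step size, the direction can oscillate forever (Wu et al., 2023).

On the other hand, taking $\eta$ small need not make $\psi-\eta L$ convex. For $p>2$ and the exponential or logistic loss, $\nabla^2\psi(0)=0$ while $\nabla^2L(0)$ has a positive eigenvalue, so global convexity fails for every $\eta>0$. Sun et al. (2023) discuss the existence of a suitable step size for the exponential loss. Inequality (4) lets us treat every loss of Section 2 without appealing to (S).

This is the only place where we need the margin of $u^{\mathsf r}$.

**Lemma 10.** *If $u^{\mathsf r}$ exists, then $\gamma(u^{\mathsf r})\ge\hat\gamma K^{-n}>0$.*

For $p=2$, Ji et al. (2020, Lemma 7) prove a sharper bound. We borrow their idea of comparing the loss across scales, but use only function values.

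A small $\eta$ keeps the steps short inside a fixed large ball. Outside that ball, (4) forces $v_t$ to be close to $u^{\mathsf r}$. All examples are then classified correctly, so the steps are short there too. Induction on $t$ gives the following result.

**Theorem 11.** *Suppose $u^{\mathsf r}$ exists. For every $w_0$ there is $\eta_0>0$ such that $w_t/\|w_t\|_p\to u^{\mathsf r}$ whenever $0<\eta\le\eta_0$.*

Both statements are proved in Appendix B.

## 4 Conclusion and Future Work

The implicit bias of $p$-GD follows from a bound on the length of its dual path and the sum of two one-line inequalities, (5) and (6). The step size matters only in keeping the gradients bounded. We leave two directions for further study.

- We have not addressed convergence rates. Obtaining them from this argument requires quantitative bounds on $\delta_t$.
- Inequality (3) also holds for mini-batch gradients, but (5) uses the full gradient. A substitute for (5) would extend the proof to stochastic $p$-GD.

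## References

N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: Minimax optimality and implicit regularization. *ICLR*, 2019.

A. J. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43, 2001.

Z. Ji, M. Dudík, R. E. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020. arXiv:2006.11226.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

S. Pesme, R.-A. Dragomir and N. Flammarion. Implicit bias of mirror flow on separable data. *NeurIPS*, 2024. arXiv:2406.12763.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19(70), 2018.

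H. Sun, K. Ahn, C. Thrampoulidis and N. Azizan. Mirror descent maximizes generalized margin and can be implemented efficiently. *NeurIPS*, 2022. arXiv:2205.12808.

H. Sun, K. Gatmiry, K. Ahn and N. Azizan. A unified approach to controlling implicit regularization via mirror descent. *JMLR*, 24(393), 2023. arXiv:2306.13853.

G. Wang, Z. Hu, C. Gentile, V. Muthukumar and J. Abernethy. Faster margin maximization rates for generic and adversarially robust optimization methods. arXiv:2305.17544, 2023.

J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023. arXiv:2305.11788.

Y. Yang, G. Huang, X. Wu and S. Li. The implicit bias of normalized momentum mirror descent for separable linear classification. arXiv:2612.14387, 2026.

## Appendix A: Proofs for Section 3.1

### A.1 Proof of Proposition 7

The maximizers of the concave function $\gamma$ over the unit ball form a convex set. They lie on the unit sphere, because $\gamma$ is positively homogeneous and $\hat\gamma>0$. The $\ell_p$ ball is strictly convex, so $u^{\mathsf m}$ is unique.

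By (2) and the definition of $\bar w(B)$,
$$\ell\big(\gamma(\bar w(B))\big)\le nL(\bar w(B))\le nL(Bu^{\mathsf m})\le n\,\ell(\hat\gamma B).$$
For $0<c<\hat\gamma$, the tail assumption gives $\ell(cB)/\ell(\hat\gamma B)\to\infty$. Hence $\gamma(\bar w(B))>cB$ for all large $B$. Every limit point of $\bar w(B)/B$ therefore has margin $\hat\gamma$ and equals $u^{\mathsf m}$. ∎

## Appendix B: Proofs for Section 3.2

### B.1 Proof of Lemma 10

Suppose that $\gamma(u^{\mathsf r})<\hat\gamma K^{-n}$. For all large $B$, one of the numbers $\langle z_i,\bar w(B)\rangle$ is then at most $\hat\gamma K^{-n}B$. The others are at most $CB=\hat\gamma KB$.

Take $B=K^j$ and write $\lambda_j=\ell(\hat\gamma K^j)$, a positive sequence decreasing to $0$. There is an integer $N$ such that, for all integers $j\ge N$,
$$\lambda_{j-n}+(n-1)\lambda_{j+1}\le nL(\bar w(K^j))\le nL(K^ju^{\mathsf m})\le n\lambda_j.$$
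Equivalently, $\lambda_{j-n}-\lambda_j\le(n-1)(\lambda_j-\lambda_{j+1})$. Summing over $j\ge N$ gives
$$\lambda_{N-n}+\dots+\lambda_{N-1}\le(n-1)\lambda_N.$$
The left side is at least $n\lambda_N$, and $\lambda_N>0$. This is a contradiction. ∎

### B.2 Proof of Theorem 11

We first choose constants that do not depend on $\eta$. By Lemma 10 and (1), the continuous function $\Phi$ is positive on the compact set $\{\xi:\|\xi\|_q=1,\ \gamma(J(\xi))\le0\}$. By homogeneity, there is $\varepsilon\in(0,1)$ such that, for all $\theta\ne0$,
$$\Phi(\theta)\le\varepsilon\|\theta\|_q\quad\Longrightarrow\quad\gamma(J(\theta))>0.\tag{8}$$
By (7), the uniform continuity of $J$ on the sphere and the definition of $u^{\mathsf r}$, there is $R>\max\{1,\|\theta_0\|_q\}$, independent of $\eta$ and $t$, such that
$$\|g_t\|_q\le1\ \text{ and }\ \|\theta_t\|_q\ge R\quad\Longrightarrow\quad\delta_t\le\frac{\varepsilon}{4K}.\tag{9}$$
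Set
$$\rho=\frac{4(R+1)}{\varepsilon},\qquad M=C\rho^{\,q-1},\qquad\eta_0=\frac1{C\,|\ell'(-M)|}.$$

Let $0<\eta\le\eta_0$. We prove by induction that $\|g_T\|_q\le1$ for every $T\ge0$. Assume that $\|g_t\|_q\le1$ for all $t<T$. By (2), it suffices to show that $\gamma(w_T)\ge-M$.

If $\|\theta_T\|_q\le\rho$, which includes the case $T=0$, then $\gamma(w_T)\ge-C\|w_T\|_p\ge-M$.

If $\|\theta_T\|_q>\rho$, let $s$ be the least index such that $\|\theta_t\|_q\ge R$ for all $s\le t\le T$. Since $\|\theta_0\|_q<R$, we have $s\ge1$ and $\|\theta_{s-1}\|_q<R$. Hence $\|\theta_s\|_q<R+1<\|\theta_T\|_q$, and in particular $s<T$. Now (4) and (9) give
$$\Phi(\theta_T)\le2(R+1)+K\cdot2\|\theta_T\|_q\cdot\frac{\varepsilon}{4K}\le\varepsilon\|\theta_T\|_q.$$
By (8), $\gamma(w_T)>0$, which completes the induction.

The gradients are therefore bounded, and Theorem 6 gives $w_t/\|w_t\|_p\to u^{\mathsf r}$. ∎
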